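# SHARP AUDIT SIZES FOR RISK ESTIMATION UNDER LOGISTIC OBSERVATION POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A logistic observation policy can depend on more coordinates than any single audit reads. Its loss has accurate low-degree approximations, which suggests that audits as large as the approximation degree should suffice. We determine when they do. For a gate $\sigma(a+\beta^\top x)$ with diffuse weights and an unrestricted data law, we find the minimax mean-squared error under a cap on audit size and an expected-cost budget. The bounds match up to constants depending only on $a$ and $B=\|\beta\|_1$. They locate, within an additive constant, the smallest audit size that permits the rate $1/n$. The approximation degree is sufficient exactly when $B^2\le(4a/5)^2+(4\pi/3)^2$. Beyond this boundary, every strategy confined to that size has a polynomially slower rate. Steep centered gates need about $B^2\log n/(4\pi^2)$ joint measurements, although their approximation degree is about $B\log n/(2\pi)$. Without a cap, exactly unbiased auditing has dimension-free cost, and we find the exact threshold for the geometric decay of its audit size.

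## 1 INTRODUCTION

A trigger can combine many weak signals into one decision about whether a value is recorded. Evaluating a predictor under that trigger requires information about how the signals occur together. If a follow-up audit can recover only a few values from each record, more records need not make up for the restriction.

Consider $d$ binary sensors and the trigger probability $\sigma(20\bar x)$, where $\bar x$ is their average and $d$ is large. A polynomial of degree about $3.2\log n$ approximates this probability within $n^{-1/2}$. Audits of that size cover every interaction in the polynomial. Nevertheless, the best worst-case mean-squared error from $n$ such audits is about $n^{-0.54}$. The rate $1/n$ requires audits of size about $10.4\log n$. If the coefficient 20 is replaced by 4, the discrepancy disappears.

Anonymous (2027) introduced the audit model behind this example. That paper exhibits logistic gates whose exact risk requires full-record audits. It then proves a low-degree approximation bound and optimizes an error bound over partial audits. We ask whether the approximation degree is the audit size that the statistical problem requires.

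Theorem 1 gives the minimax risk as a function of sample size, cap, and budget. Corollary 2 derives the critical audit size, which departs from the approximation degree at $\|\beta\|_1=4\pi/3$ for a centered gate. Theorem 5 determines how rare large audits can be when no bias is allowed.

**Position relative to prior work.** The lower bound of Anonymous (2027) concerns a known parity. Its logistic guarantees are upper bounds. Our problem is closely related to estimating a functional of a binomial mixing law. Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates for that law. The latter use Chebyshev expansions and find a change of regime when the number of tosses is of order $\log n$. An analytic functional is sensitive to the constant multiplying $\log n$, which those rates do not determine.

Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) characterize linear-functional estimation through a fixed channel by optimization problems. We obtain an explicit rate and also optimize over the audit channels. Appendix A credits the tools and compares further results.

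## 2 A CAPPED-AUDIT MODEL

Records $X_1,\ldots,X_n\in\{-1,1\}^d$ are independent draws from an unrestricted law $P$. The known loss and its risk are

$$
g(x)=\sigma(a+\beta^\top x),\qquad R_P=\mathbb E_Pg(X),\qquad \sigma(y)=(1+e^{-y})^{-1}.
$$

This is the target-policy loss when the gate chooses between a mask with loss one and a mask with loss zero. No coordinate is observed natively.

For record $i$, a strategy chooses a bundle $A_i$ and observes those coordinates. The choice may depend on earlier audits and independent randomization. We require

$$
|A_i|\le L,\qquad \mathbb E_P\sum_{i=1}^n|A_i|\le nb\quad\text{for every }P.
$$

Here $L\ge1$ is an integer and $b\in[1,\infty]$. The budget is vacuous when $b\ge L$. Let $\mathfrak R(n,L,b)$ be the infimum of $\sup_P\mathbb E_P(\widehat R-R_P)^2$ over all strategies and estimators, including biased and nonlinear ones.

Write

$$
B=\|\beta\|_1>0,\qquad p_j=|\beta_j|/B,\qquad d_{\rm eff}=\Big(\sum_jp_j^2\Big)^{-1},\qquad F(t)=\sigma(a+Bt).
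$$

Equal weights give $d_{\rm eff}=d$. Every complex number has the form $z=\cosh(\xi+i\phi)$ with a unique $\xi=\xi(z)\ge0$. The level sets of $\xi$ are the Bernstein ellipses. The poles of $F$ with smallest $\xi$ are $z_*=(-a+i\pi)/B$ and its conjugate. Put $\xi_0=\xi(z_*)$ and $\rho=e^{\xi_0}$, so that

$$
\cosh\xi_0=\frac{\sqrt{(B+a)^2+\pi^2}+\sqrt{(B-a)^2+\pi^2}}{2B}. \tag{1}
$$

Logarithms are natural. Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $(a,B)$, and $c,C$ may change between occurrences.

## 3 MINIMAX INFORMATION REQUIREMENTS

For $0\le k\le\ell$, define

$$
\lambda_{k,\ell}=\frac{(\ell!)^2}{(\ell-k)!\,(\ell+k)!},
$$

and set $\lambda_{k,\ell}=0$ for $k>\ell$. Let

$$
N=n\min\{1,b/L\},\qquad K=\max\{k\ge0:N\lambda_{k,L}\ge1\}. \tag{2}
$$

Thus $N$ is the affordable number of largest audits. The integer $K$ plays the role of the highest degree that they can resolve.

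**Theorem 1 (Minimax risk under an audit cap).** *Suppose $N\ge4$. For every dimension and every $\beta$ with $\|\beta\|_1=B$,*

$$
\mathfrak R(n,L,b)\le C\big(n^{-1}+\rho^{-2K}\big). \tag{3}
$$

*A fixed randomized design and an average of single-record scores attain this bound. If $d_{\rm eff}\ge C_0\log^2n$, then also*

$$
\mathfrak R(n,L,b)\ge c\big(n^{-1}+\rho^{-2K}\big). \tag{4}
$$

*When $b\ge L$, the lower bound remains valid if the coordinates within a record may be chosen sequentially.*

For the lower bound, the coordinates share a random mean whose arcsine law is perturbed by the Chebyshev polynomial $T_k$. For suitable $k$, the risk moves by order $\rho^{-k}$, while an audit of size $\ell$ carries information of order $\lambda_{k,\ell}$. Appendix D gives the argument. Section 4 constructs the matching design.

### 3.1 The approximation degree can be too small

Put

$$
k_n=\frac{\log n}{2\log\rho},\qquad I(u)=\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2.
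$$

The ratio $I(u)/u$ increases from $0$ to $\log2$ on $(0,1]$. The ellipse $\xi=\log2$ has semiaxes $5/4$ and $3/4$, so

$$
\rho\ge2\quad\Longleftrightarrow\quad B\le B_c(a):=\sqrt{(4a/5)^2+(4\pi/3)^2}.
$$

When $B>B_c(a)$, let $u\in(0,1)$ solve $I(u)=u\log\rho$. Define

$$
L_n^*=\begin{cases}
k_n,&B\le B_c(a),\\[4pt]
\dfrac{k_n}{u}+\mathbf 1\{b<\infty\}\dfrac{\log\log n}{-\log(1-u^2)},&B>B_c(a).
\end{cases} \tag{5}
$$

**Corollary 2 (Critical audit size).** *Fix $a,B,b$, and let $n\to\infty$ along any gates satisfying $d_{\rm eff}\ge C_0\log^2n$.*

1. *The least degree of a Walsh polynomial uniformly within $n^{-1/2}$ of $g$ is $k_n+O(1)$.*
2. *A sequence of caps satisfies $\mathfrak R(n,L_n,b)=O(1/n)$ if and only if $L_n-L_n^*$ is bounded below.*
3. *If $L_n/\log n\to\alpha\in(0,\infty)$, then*

$$
\mathfrak R(n,L_n,b)=n^{-\min\{1,\,2\alpha v\log\rho\}+o(1)},\qquad v=I^{-1}\Big(\min\Big\{\log2,\frac1{2\alpha}\Big\}\Big).
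$$

*In particular, if $B>B_c(a)$, a cap equal to the approximation degree gives exponent $I^{-1}(\log\rho)<1$.*

The proof applies Stirling's formula to (2) and is in Appendix E. The threshold $\rho=2$ has a simple source. At degree $k=L$, the information $\lambda_{L,L}$ decays like $4^{-L}$, up to a polynomial factor. The squared approximation error decays like $\rho^{-2L}$. When $\rho<2$, the top degrees become unresolvable before they become negligible.

**Table 1:** Centered gates, $a=0$. Degree and audit size are leading coefficients of $\log n$. The last column is the minimax MSE exponent when the cap equals the approximation degree.

| $B$ | $\rho$ | Approximation degree | Critical audit size | Exponent |
|---|---|---|---|---|
| $2$ | 3.43 | 0.41 | 0.41 | 1 |
| $4\pi/3$ | 2 | 0.72 | 0.72 | 1 |
| $8$ | 1.47 | 1.30 | 1.88 | 0.81 |
| $20$ | 1.17 | 3.20 | 10.38 | 0.54 |

For $a=0$ and $B\to\infty$, we have $\log\rho\sim\pi/B$ and $u\sim2\pi/B$. The two leading coefficients are therefore asymptotic to $B/(2\pi)$ and $B^2/(4\pi^2)$.

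## 4 DESIGNING AUDITS THAT ATTAIN THE BOUND

### 4.1 A second-moment identity

Draw $\ell$ indices independently from $(p_j)$ and audit the distinct ones. Multiply each drawn value by the sign of its coefficient. Conditional on the record $x$, this gives independent signs $Y_1,\ldots,Y_\ell$ with mean $t=\beta^\top x/B$, and $g(x)=F(t)$.

For a real polynomial $f$ of degree at most $\ell$, form $U_\ell[f]$ by replacing each power $t^j$ with the average of all products of $j$ distinct terms of this sequence. Then $\mathbb E_tU_\ell[f]=f(t)$.

**Lemma 3 (Second moments of polynomial scores).** *Let $\ell\ge1$ and $t\in[-1,1]$. Let $w\in\mathbb C$ have density $(\ell+1)\pi^{-1}(1+|w|^2)^{-\ell-2}$, and put $Z=t+w\sqrt{1-t^2}$. Then*

$$
\mathbb E_tU_\ell[f]^2=\mathbb E|f(Z)|^2,\qquad \mathbb P\{\xi(Z)>x\}\le(\cosh x)^{-2\ell-2}\quad(x\ge0). \tag{6}
$$

*If $|f(z)|\le e^{k\xi(z)}$ on $\mathbb C$ for an integer $0\le k\le\ell$, then*

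$$
\mathbb E_tU_\ell[f]^2\le1+\frac{4k}{\sqrt\ell\,\lambda_{k,\ell}}. \tag{7}
$$

The quantity $\lambda_{k,\ell}$ from the lower bound thus also controls the variance. Appendix C proves the lemma.

### 4.2 A damped Chebyshev reconstruction

Direct use of (7) leaves an extra factor $K/\sqrt L$. We remove it by giving the approximating polynomial two prescribed zeros outside $[-1,1]$. Set

$$
\xi_1=\xi_0+\tfrac12\log\cosh(\xi_0/2),\qquad \tau_0=\max\Big\{\frac K{L+1},\tanh\xi_1\Big\},\qquad D(z)=1-(1-\tau_0^2)z^2.
$$

Expand $F/D=\sum_{k\ge0}\gamma_kT_k$ and retain the indices $k\le K-3$. Call a retained index *low* if $(k+2)^2\le L$. Let $Q$ be the sum of $\gamma_kT_k$ over the other retained indices.

**Proposition 4 (Variance of the high-degree part).** *For $K\ge3$,*

$$
\sup_{|t|\le1}\mathbb E_tU_L[DQ]^2\le C\Big(\frac1L+\frac{\rho^{-2K}}{\lambda_{K,L}}\Big).
$$

The proof evaluates (6) in elliptic coordinates. The factor $D$ is small where those coordinates would otherwise concentrate the integral. Appendix C gives the details and deduces (3) for the following procedure.

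**Algorithm 1** Capped auditing of a logistic gate

1. For each record, choose at most one component. Choose low index $k$ with probability $q_k=\frac12(k+2)^{-4}$, and the high part with probability $q_*=N/(2n)$.
2. For low index $k$, draw $(k+2)^2$ coordinates and set $W=\gamma_kU_{(k+2)^2}[DT_k]/q_k$.
3. For the high part, draw $L$ coordinates and set $W=U_L[DQ]/q_*$.
4. If no component is chosen, set $W=0$. Average the $n$ scores.

The bias and second-moment bounds hold for every record. They therefore also apply to a loss $\ell_0+(\ell_1-\ell_0)g$ whose branch losses lie in $[0,1]$ and depend on the outcome and $s$ core coordinates. Adding the core to every audit increases the cap and budget by at most $s$, and the score becomes $\ell_0+(\ell_1-\ell_0)W$.

## 5 EXACT AUDITS WITHOUT A CAP

A score is *exact* if $\mathbb E[W\mid X=x]=g(x)$ for every $x$. Exactness can require full-record audits, but it does not require them often. Put $\theta_*=(\cosh\xi_0)^{-2}$. For a centered gate,

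$$
\theta_*=\frac{B^2}{B^2+\pi^2}.
$$

**Theorem 5 (Sharp tail of exact audits).** *Fix $a,B$ and $\theta\in(0,1)$. The following are equivalent.*

1. *There is $M<\infty$ such that every gate with these values of $(a,B)$, in every dimension, has an audit and an exact score satisfying*

$$
\mathbb P(|A|\ge\ell\mid X=x)\le M\theta^\ell,\qquad \mathbb E[W^2\mid X=x]\le M\qquad\text{for all }x,\ell.
$$

2. *$\theta>\theta_*$.*

*Sufficiency uses one batch with a geometric number of draws. Necessity allows sequential audits and holds along any sequence of gates with $d_{\rm eff}\to\infty$.*

The construction assigns each Chebyshev degree its own audit size. For necessity, a lighter tail would bound $F$ too strongly near its pole. Appendix F proves both directions.

The geometric design has expected cost at most $\theta/(1-\theta)$ and reads the full record with probability at most $\theta^d$. It does not depend on $n$. Its largest number of draws over $n$ records is about $\log n/\log(1/\theta)$. For steep centered gates, $1/\log(1/\theta_*)\sim B^2/\pi^2$, four times the leading coefficient of $L_n^*$.

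## 6 DISCUSSION

Covering the interactions of an accurate approximation is sufficient for gates with $B\le B_c(a)$. Steeper gates need larger joint measurements, because the highest covered interactions are too noisy to use. The constraint falls on the largest audits. An average of one coordinate per record already permits the rate $1/n$ once the cap reaches (5).

The constants in Theorem 1 are not uniform in $(a,B)$, so the steep-gate limits are taken after $n\to\infty$. The lower bound also needs a dimension condition, since a cap of at least $d$ permits full recovery. We do not determine the risk when $d_{\rm eff}$ is below a constant multiple of $\log^2n$. In particular, the lower bound makes no claim about the eight-coordinate experiments of Anonymous (2027).

## REPRODUCIBILITY STATEMENT

All proofs appear in the appendices. There are no experiments. Table 1 evaluates the formulas in Section 3.

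## A RESULT-LEVEL RELATION TO EARLIER WORK

**Table 2:** Neighboring results and the additional conclusions proved here.

| Work | Established result | Addition here |
|---|---|---|
| Anonymous (2027) | Identification, smooth-gate approximation, and a convex MSE bound | Matching minimax bounds and the critical audit size |
| Tian et al. (2017); Vinayak et al. (2019) | Recovery of a binomial mixing law | Constant-factor risk for the logistic functional, with a budget and finite weighted records |
| Stefanski (1989); Butucea & Comte (2009) | Analytic obstructions to unbiasedness under Gaussian error, and rates for deconvolution functionals | The finite-audit boundary $\rho=2$ |
| Nacu & Peres (2005) | Analyticity characterizes coin simulation with exponential tails | The exact tail threshold for signed scores with bounded second moment |
| Berrett (2024); Choudhury et al. (2026) | Estimation of linear functionals or logistic coefficients under given missingness | Choice of measurements for the risk of a known gate |

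Several tools are classical. Sampling coordinates in proportion to $|\beta_j|$ is used in limited-attribute learning (Hazan & Koren, 2012). Randomized series give unbiased estimators in Cesa-Bianchi et al. (2011) and Rhee & Glynn (2015). The eigenvalues $\lambda_{k,\ell}$ belong to the beta-binomial channel (Diaconis et al., 2008). The integral in (6) is the spin coherent-state norm (Perelomov, 1986). The necessity proof of Theorem 5 is a quantitative version of the continuation argument of Nacu & Peres (2005).

## B CHEBYSHEV COEFFICIENTS OF THE GATE

### B.1 The link and its damped version

Let $\mu$ be the arcsine law on $[-1,1]$. For $k\ge1$, the $k$th Chebyshev coefficient is $\hat f_k=2\int fT_k\,d\mu$. The identity $T_k(\cosh\zeta)=\cosh k\zeta$ gives $|T_k(z)|\le e^{k\xi(z)}$. We use two standard formulas (Trefethen, 2013). For entire $f$ and $x>0$,

$$
|\hat f_k|\le\frac{e^{-kx}}\pi\int_0^{2\pi}|f(\cosh(x+i\phi))|\,d\phi. \tag{8}
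$$

For $z=\cosh(\xi+i\phi)$ with $\xi>0$, the function $y\mapsto(z-y)^{-1}$ has $k$th coefficient

$$
\frac{2e^{-k(\xi+i\phi)}}{\sinh(\xi+i\phi)}. \tag{9}
$$

Fix $\xi_2\in(\xi_0,\xi_1)$ so that $z_*,\bar z_*$ are the only poles of $F$ with $\xi\le\xi_2$. Both are simple, with residue $1/B$. On this region, $|D|\ge1-\cosh^2\xi_2/\cosh^2\xi_1>0$, uniformly in $\tau_0$. For $f=F$ or $F/D$ and $y\in[-1,1]$, the residue theorem gives

$$
f(y)=\frac1{2\pi i}\oint_{\xi(z)=\xi_2}\frac{f(z)}{z-y}\,dz-\sum_{z\in\{z_*,\bar z_*\}}\frac{\operatorname{Res}_zf}{z-y}. \tag{10}
$$

Write $z_*=\cosh(\xi_0+i\phi_0)$, where $0<\phi_0<\pi$. Equations (9) and (10) imply

$$
|\hat F_k|+|\gamma_k|\le C\rho^{-k},\qquad \hat F_k=\kappa\rho^{-k}\cos(k\phi_0+\psi)+O(e^{-k\xi_2}), \tag{11}
$$

with $\kappa>0$ and $\psi$ depending only on $(a,B)$. The first bound also holds at $k=0$, because $F$ and $F/D$ are uniformly bounded on $[-1,1]$.

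### B.2 Finite weighted records

Use the convention $\operatorname{sign}(0)=1$. Under $P_t$, let the variables $\operatorname{sign}(\beta_j)X_j$ be independent with mean $t$. Put $S=\beta^\top X/B$ and

$$
G(t)=R_{P_t}=\mathbb E_{P_t}F(S).
$$

The coefficients that we need can be much smaller than the uniform distance between $G$ and $F$. We therefore compare them directly.

**Lemma 6 (Persistence of high-degree coefficients).** *There are $k_0\ge1$ and $c_0,c>0$, depending only on $(a,B)$, with the following property. If $m\ge k_0$ is an integer and $(m+1)^2\le c_0d_{\rm eff}$, then some $k\in\{m,m+1\}$ satisfies $|\hat G_k|\ge c\rho^{-k}$.*

*Proof.* Put $\eta=1/d_{\rm eff}$, and assume $k\ge4/\xi_0^2$ and $k^2\eta\le1$. Fix $z$ with $\xi=\xi(z)\in\{\xi_0,\xi_2\}$. We first show that the $k$th coefficient of

$$
t\longmapsto\mathbb E_{P_t}\frac1{z-S}-\frac1{z-t}
$$

has modulus at most

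$$
Ce^{-k\xi}(k^2\eta+e^{-k}). \tag{12}
$$

Choose a unit complex number $\omega$ such that $\operatorname{Re}(\omega y)$ is maximized over the ellipse $\xi(y)=\xi$ at $y=z$. On the ellipse with parameter $x$, this linear function is a sinusoid in $\phi$ with amplitude

$$
h(x)=\sqrt{\sinh^2x+(\operatorname{Re}\omega)^2}.
$$

We have $h(\xi)-h(0)\ge\cosh\xi-1$. On $[\xi/2,2\xi]$, both $h$ and $h'$ are bounded away from zero and $h''$ is bounded, uniformly in $\omega$.

For $y\in[-1,1]$,

$$
\frac1{z-y}=\omega\int_0^\infty e^{-r\omega(z-y)}\,dr.
$$

Truncate at $r=C_1k$, where $C_1=(\xi+1)/(\cosh\xi-1)$. The error is at most $Ce^{-k(\xi+1)}$, for both $y=S$ and $y=t$. This accounts for the second term of (12).

For the remaining range of $r$, consider the entire function

$$
\Delta_r(t)=\prod_j\big\{\cosh(r\omega p_j)+t\sinh(r\omega p_j)\big\}-e^{r\omega t}.
$$

On $[-1,1]$, it equals $\mathbb E_{P_t}e^{r\omega S}-e^{r\omega t}$. For complex $t$ with $\xi(t)\le2\xi$ and all $y\in\mathbb C$,

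$$
\big|e^{-ty}(\cosh y+t\sinh y)-1\big|\le e^{C|y|^2}-1.
$$

Indeed, the expression inside the modulus has a double zero at $y=0$ and grows at most exponentially in $|y|$. The inequality $|\prod_j(1+\epsilon_j)-1|\le\prod_j(1+|\epsilon_j|)-1$ now gives

$$
|\Delta_r(t)|\le|e^{r\omega t}|\big(e^{Cr^2\eta}-1\big)\le Cr^2\eta\,|e^{r\omega t}|,
$$

because $r^2\eta\le C_1^2$. Apply (8), using $\int_0^{2\pi}e^{y\cos\phi}d\phi\le Ce^y/\sqrt y$ for $y>0$. For $x\in[\xi/2,2\xi]$,

$$
\big|e^{-r\omega z}(\widehat{\Delta_r})_k\big|\le C\eta r^{3/2}\exp\{-kx+r[h(x)-h(\xi)]\}.
$$

Take $x=\xi\pm k^{-1/2}$, with the sign of $k-rh'(\xi)$. By Taylor's theorem, the exponent is at most

$$
-k\xi-\frac{|k-rh'(\xi)|}{\sqrt k}+C.
$$

Integration over $0\le r\le C_1k$ gives at most $C\eta k^{3/2}k^{1/2}e^{-k\xi}$. This proves (12).

Apply (12) to each term of (10), with $f=F$. Together with (11), this yields

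$$
\rho^k\hat G_k=\kappa\cos(k\phi_0+\psi)+O(k^2\eta+e^{-ck}).
$$

The sine subtraction formula gives $|\cos y|+|\cos(y+\phi_0)|\ge\sin\phi_0>0$. Choosing $k_0$ large and $c_0$ small finishes the proof. □

## C SECOND MOMENTS AND THE UPPER BOUND

We first record that, for $k^2\le\ell$,

$$
\frac1{\lambda_{k,\ell}}=\prod_{j=1}^k\Big(1+\frac k{\ell-k+j}\Big)\le\exp\Big(\frac{k^2}{k^2-k+1}\Big)\le e^{4/3}<4. \tag{13}
$$

The beta integral also gives, for $0\le k\le\ell$ and $\ell\ge1$,

$$
J_{k,\ell}:=\int_{-1}^1(1+\tau)^{\ell+k}(1-\tau)^{\ell-k}\,d\tau=\frac{J_{0,\ell}}{\lambda_{k,\ell}}\le\frac{\sqrt{\pi/\ell}}{\lambda_{k,\ell}}. \tag{14}
$$

Under $\tau=\tanh x$, the integrand and differential become $e^{2kx}(\cosh x)^{-2\ell-2}dx$.

*Proof of Lemma 3.* A symmetric multi-affine polynomial is determined by its restriction to the diagonal. Hence

$$
U_\ell[f]=\sum_{j=0}^\ell\frac{f^{(j)}(t)}{j!}\binom\ell j^{-1}\sum_{\substack{E\subseteq[\ell]\\|E|=j}}\prod_{i\in E}(Y_i-t).
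$$

The centered products are orthogonal, so

$$
\mathbb E_tU_\ell[f]^2=\sum_{j=0}^\ell\Big(\frac{f^{(j)}(t)}{j!}\Big)^2(1-t^2)^j\binom\ell j^{-1}.
$$

The law of $w$ is rotation invariant, and a beta integral gives $\mathbb E|w|^{2j}=\binom\ell j^{-1}$ for $j\le\ell$. Expanding $f(Z)$ about $t$ proves the first identity in (6).

If $|t|=1$, then $\xi(Z)=0$. Otherwise write $Z=\cosh(\xi+i\phi)$ and $s=\cos\phi/\cosh\xi$. Since $|Z|^2=\cosh^2\xi-\sin^2\phi$,

$$
1+|w|^2=H\cosh^2\xi,\qquad H=\frac{1-2st+s^2}{1-t^2}=1+\frac{(s-t)^2}{1-t^2}. \tag{15}
$$

Now $H\ge1$ and $\mathbb P(|w|^2>r)=(1+r)^{-\ell-1}$, which proves the tail bound. Integrating that bound gives $\mathbb Ee^{2k\xi(Z)}\le1+2kJ_{k,\ell}$. Equation (14) then proves (7). □

*Proof of Proposition 4.* The polynomial $DQ$ has degree at most $K-1\le L$. By (6), it suffices to bound $\mathbb E|D(Z)Q(Z)|^2$. Equation (11) gives

$$
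|Q(z)|\le C\sum_{\substack{0\le k\le K-3\\k>\sqrt L-2}}e^{k(\xi(z)-\xi_0)}. \tag{16}
$$

On $\xi\le\xi_1$, the factor $D$ is bounded. The region $\xi\le\xi_0/2$ therefore contributes at most $Ce^{-\xi_0\sqrt L}$. By (6), the region $\xi_0/2<\xi\le\xi_1$ contributes at most

$$
CL^2e^{2L(\xi_1-\xi_0)}\{\cosh(\xi_0/2)\}^{-2L}=CL^2\{\cosh(\xi_0/2)\}^{-L}.
$$

Both contributions are at most $C/L$.

It remains to treat $\xi>\xi_1$, for which we may assume $|t|<1$. The area element in elliptic coordinates is at most $\cosh^2\xi\,d\xi\,d\phi$. By (15), the density of $(\xi,\phi)$ is at most

$$
\frac{L+1}\pi(\cosh\xi)^{-2L-2}\frac{H^{-L-1}}{1-2st+s^2}\le CL(\cosh\xi)^{-2L-2}e^{-L(s-t)^2/3}. \tag{17}
$$

Here we used $1-2st+s^2\ge(1-1/\cosh\xi_1)^2$ and $\log(1+y)\ge y/3$ on $[0,4]$.

Put $\tau=\tanh\xi$ and $\bar\tau=K/(L+1)$. Since $\tau>\tanh\xi_1$, the definition of $\tau_0$ gives $|\tau-\tau_0|\le|\tau-\bar\tau|$. The identities

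$$
z^2-\cosh^2\xi=i\sin\phi\,\sinh(2\xi+i\phi),\qquad D(\cosh\xi)=(\tau_0^2-\tau^2)\cosh^2\xi
$$

therefore imply

$$
|D(z)|\le e^{2\xi}\big(|\sin\phi|+2|\tau-\bar\tau|\big).
$$

The geometric sum in (16) is at most $C\rho^{-K}e^{(K-3)\xi}$. Substituting $s=\cos\phi/\cosh\xi$ on each half of the circle gives

$$
\int_0^{2\pi}\sin^2\phi\,e^{-L(s-t)^2/3}\,d\phi\le2\cosh\xi\int_{\mathbb R}e^{-L(s-t)^2/3}\,ds\le\frac{Ce^\xi}{\sqrt L}.
$$

The same integral without $\sin^2\phi$ is at most $2\pi$. Combining these estimates with (17), the remaining contribution is at most

$$
CL\rho^{-2K}\int_{-1}^1\big\{L^{-1/2}+(\tau-\bar\tau)^2\big\}(1+\tau)^{L+K}(1-\tau)^{L-K}\,d\tau.
$$

After normalization by $J_{K,L}$, the weight is a beta law on $[-1,1]$. Its mean is $\bar\tau$ and its variance is $(1-\bar\tau^2)/(2L+3)$. The display is thus at most $C\sqrt L\,\rho^{-2K}J_{K,L}$. Apply (14). □

*Proof of the upper bound in Theorem 1.* If $K<3$, the constant estimator zero proves (3). Suppose $K\ge3$.

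The component probabilities in Algorithm 1 sum to less than one, and every audit has size at most $L$. The expected size is at most

$$
\frac12\sum_{k\ge0}(k+2)^{-2}+\frac b2\le b.
$$

The conditional mean of $W$ is $D(t)\sum_{k\le K-3}\gamma_kT_k(t)$. Since $0\le D\le1$ on $[-1,1]$, equation (11) bounds the bias by $C\rho^{-K}$.

We have $|DT_k(z)|\le2e^{(k+2)\xi(z)}$. Equations (7) and (13) therefore bound $\mathbb E_tU_{(k+2)^2}[DT_k]^2$ by $68$. With Proposition 4,

$$
\mathbb E[W^2\mid X=x]\le C\sum_{k\ge0}(k+2)^4\rho^{-2k}+\frac{Cn}N\Big(\frac1L+\frac{\rho^{-2K}}{\lambda_{K,L}}\Big)\le C(1+n\rho^{-2K}).
$$

The last step uses $NL\ge n$ and $N\lambda_{K,L}\ge1$. Adding the squared bias to the variance of the average proves (3). □

## D THE MINIMAX LOWER BOUND

**Lemma 7 (Information in one audit).** *Draw $t\sim\mu$ and then $\ell$ independent signs with mean $t$. For $k\ge1$, the posterior mean $m_{k,\ell}$ of $T_k(t)$ satisfies $\mathbb Em_{k,\ell}^2=\lambda_{k,\ell}/2$.*

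*Proof.* Consider the operator that takes the posterior mean of a function and then its expectation given $t$. It is self-adjoint on $L^2(\mu)$. Put $p=(1+t)/2$, whose prior is $\mathrm{Beta}(1/2,1/2)$, and let $j$ count the positive signs. Then

$$
\mathbb E[p^k\mid j]=\frac{(j+1/2)(j+3/2)\cdots(j+k-1/2)}{(\ell+1)\cdots(\ell+k)}.
$$

By the binomial factorial moments, its expectation given $p$ is a polynomial of degree at most $k$, with coefficient $\lambda_{k,\ell}$ on $p^k$. The operator thus preserves each space of polynomials of bounded degree. Self-adjointness makes the orthogonal polynomial $T_k$ an eigenfunction with eigenvalue $\lambda_{k,\ell}$. Taking the inner product with $T_k$, and using $\int T_k^2\,d\mu=1/2$, proves the claim. □

*Proof of the lower bound in Theorem 1.* For $k\ge1$ and $0<\delta\le1/2$, define the full-support laws

$$
P_\pm=\int P_t\,\{1\pm\delta T_k(t)\}\,d\mu(t).
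$$

Their risks differ by $\delta|\hat G_k|$. On any bundle of size $\ell$, their marginal densities relative to the unperturbed mixture are $1\pm\delta m_{k,\ell}$. Since $|m_{k,\ell}|\le1$, the marginal divergence satisfies

$$
\mathrm{KL}\le\chi^2=\mathbb E\frac{4\delta^2m_{k,\ell}^2}{1-\delta m_{k,\ell}}\le4\delta^2\lambda_{k,\ell}.
$$

By the chain rule, the divergence between the full transcripts is at most

$$
4\delta^2\,\mathbb E_{P_+}\sum_{i=1}^n\lambda_{k,|A_i|}. \tag{18}
$$

If (18) is at most one, Pinsker's inequality bounds total variation by $2^{-1/2}$. Testing by the nearer of the two risks then shows that every estimator has worst-case MSE at least

$$
\frac{1-2^{-1/2}}8\,\delta^2\hat G_k^2. \tag{19}
$$

First apply Lemma 6 with $m=k_0$, taken to be an integer, and set $\delta=1/(2\sqrt n)$. The lemma applies for large $C_0$, because $n\ge N\ge4$. Since $\lambda_{k,\ell}\le1$, equations (18) and (19) give $\mathfrak R\ge c/n$. This proves (4) when $K\ge k_n$.

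Now suppose $K<k_n$. For large $C_0$, Lemma 6 applies with $m=\max\{K+1,k_0\}$. It gives $k>K$ with $|\hat G_k|\ge c\rho^{-K}$. By (13) and $N\ge4$, we have $K\ge\lfloor\sqrt L\rfloor$, so $k^2>L$. For $k<\ell\le L$,

$$
\frac{\lambda_{k,\ell}}{\lambda_{k,\ell-1}}=\frac{\ell^2}{\ell^2-k^2}\ge\frac\ell{\ell-1}.
$$

Together with $\lambda_{k,\ell}=0$ for $\ell<k$, this gives $\lambda_{k,\ell}\le(\ell/L)\lambda_{k,L}$ for every $\ell\le L$. The expected total cost is at most $NL$. With $\delta=1/2$, expression (18) is therefore at most $N\lambda_{k,L}<1$. Equation (19) gives $\mathfrak R\ge c\rho^{-2K}$, proving (4).

Finally, suppose $b\ge L$. Under either $P_\pm$, the sign-corrected coordinates of a record are independent and identically distributed given its latent mean. A sequential rule reading at most $L$ coordinates can be simulated from $L$ such signs, by supplying the next unused sign at each new query. The bounds above apply to the experiment that reveals all $L$ signs on every record. They therefore apply to the sequential rule. □

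## E THE CRITICAL AUDIT SIZE

*Proof of Corollary 2.* Constants in this proof may also depend on $b$.

For part 1, truncate the Chebyshev series of $F$ at degree $m$ and substitute $t=\beta^\top x/B$. By (11), this gives a Walsh polynomial of degree at most $m$ and error at most $C\rho^{-m}$.

Conversely, suppose a Walsh polynomial of degree $m\le k_n$ has error at most $n^{-1/2}$. Its expectation under $P_t$ is a polynomial in $t$ of degree at most $m$. Hence $|\hat G_k|\le2n^{-1/2}$ for all $k>m$. Lemma 6, applied at $\max\{m+1,k_0\}$, gives $m\ge k_n-O(1)$.

For the remaining parts, Theorem 1 gives

$$
n\,\mathfrak R(n,L,b)\asymp1+\rho^{2(k_n-K)}. \tag{20}
$$

The estimate $\log j!=j\log j-j+\frac12\log(j+1)+O(1)$ gives, uniformly in $0\le k\le L$,

$$
-\log\lambda_{k,L}=2LI(k/L)+\frac12\log\frac{L-k+1}L+O(1). \tag{21}
$$

Suppose $\rho\ge2$. If $L\le k_n$, then $4^L\le n$, and

$$
N\lambda_{L-1,L}\ge\frac nL\cdot\frac{2L}{\binom{2L}L}\ge2.
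$$

Thus $L-1\le K\le L$ in this range. Equation (20) and monotonicity of $\mathfrak R$ in $L$ prove part 2.

Suppose $\rho<2$. At $(k,L)=(k_n,k_n/u)$, the function $2LI(k/L)$ equals $\log n$. Its partial derivatives there are $2\operatorname{artanh}u$ and $\log(1-u^2)$. Its second derivatives nearby are $O(1/\log n)$. For integer pairs $(k,L)=(k_n+x,k_n/u+y)$ with $|x|,|y|\le\sqrt{\log n}$, equation (21) therefore gives

$$
\log(N\lambda_{k,L})=-2x\operatorname{artanh}u-y\log(1-u^2)-\mathbf1\{b<\infty\}\log\log n+O(1).
$$

Since $\lambda_{k,L}$ decreases in $k$, it follows that

$$
K-k_n=\frac{-\log(1-u^2)}{2\operatorname{artanh}u}\,(L-L_n^*)+O(1)
$$

uniformly for $|L-L_n^*|\le(\log n)^{1/3}$. The coefficient is positive. Equation (20) proves part 2 within this window, and monotonicity in $L$ extends it to all caps.

For part 3, $\log N=(1+o(1))\log n$. Equation (21) and strict monotonicity of $I$ give $K/L_n\to v$. Substitute this limit into (20). □

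## F THE TAIL OF AN EXACT AUDIT

*Proof of Theorem 5.* Suppose $\theta>\theta_*$. Draw $\ell$ indices with probability $q(\ell)=(1-\theta)\theta^\ell$. Then $\mathbb P(|A|\ge\ell)\le\theta^\ell$. Put $v_0=\tanh\xi_0$ and $\ell_k=\lceil k/v_0\rceil$. These sizes are distinct and satisfy $\ell_k\ge k$. When $\ell=\ell_k$, use

$$
W=\frac{\hat F_kU_{\ell_k}[T_k]}{q(\ell_k)},
$$

where $\hat F_0=\int F\,d\mu$ and $U_0[1]=1$. At other sizes use zero.

Direct substitution gives $I(v_0)=v_0\xi_0-\log\cosh\xi_0$. Equation (21) therefore implies

$$
\frac{\rho^{-2k}}{\lambda_{k,\ell_k}}\le C\theta_*^{k/v_0}.
$$

By (7) and (11), with a constant now depending also on $\theta$,

$$
\mathbb E[W^2\mid X=x]\le C\sum_{k\ge0}\sqrt{k+1}\,(\theta_*/\theta)^{k/v_0}<\infty.
$$

The score is integrable, and its conditional mean is $\sum_k\hat F_kT_k(t)=g(x)$. This proves sufficiency.

For necessity, suppose the two bounds hold with $\theta\le\theta_*$ along gates with $d_{\rm eff}\to\infty$. They then hold with $\theta_*$. After fixing its random seed, an audit is a decision tree, which we may assume never repeats a coordinate. Let a leaf have $j_+$ positive and $j_-$ negative sign-corrected answers. Exactness gives

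$$
G(z)=\mathbb E_{\rm seed}\sum_{\rm leaves}W_{\rm leaf}\Big(\frac{1+z}2\Big)^{j_+}\Big(\frac{1-z}2\Big)^{j_-}
$$

on $[-1,1]$. Integrability of $W$ under the uniform law makes the right side a polynomial, so the identity holds on $\mathbb C$.

For $z=\cosh(\xi+i\phi)$ and $s=\cos\phi/\cosh\xi$, we have $|1\pm z|=(1\pm s)\cosh\xi$. The triangle inequality and Cauchy–Schwarz give, for $\xi<\xi_0$,

$$
|G(z)|\le\mathbb E_{P_s}\big[|W|(\cosh\xi)^{|A|}\big]\le\frac M{\sqrt{1-\theta_*\cosh^2\xi}}. \tag{22}
$$

Since $F$ is $B/4$-Lipschitz and $\operatorname{Var}_{P_t}S\le1/d_{\rm eff}$, the polynomials $G$ converge to $F$ on $[-1,1]$. By (22), they are locally uniformly bounded on $\{\xi<\xi_0\}$. Vitali's convergence theorem extends the convergence to that region. Hence $F$ also satisfies (22).

As $\xi\uparrow\xi_0$ along $\phi=\phi_0$, this bound is $O((\xi_0-\xi)^{-1/2})$. The simple pole at $z_*$ forces $|F(z)|\asymp(\xi_0-\xi)^{-1}$, a contradiction. □
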